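\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Tails of the score fix the exact cost of differential privacy in high-dimensional Bayesian linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian estimate computed from sensitive data has to be perturbed before it is published, and the analyst needs to know how small the perturbation can be. For linear regression on $n$ bounded samples, an $\epsilon$-differentially private estimate can lie within $O(1/n)$ of the posterior mean~\cite{Honkela}. However, the constant in that bound is cubic in the dimension $d$, and the recent bound $\tilde O(d/(\epsilon n))$ for Gaussian data~\cite{Chen} leaves logarithmic factors open. Here we determine the optimal distance, including its leading constant, when $d$ and $n/d$ grow. For Gaussian inputs and Gaussian noise of unit variance it is
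\[
(2+o(1))\,\frac{d\log(n/d)}{\epsilon n}.
\]
We give the corresponding formula for bounded and other light-tailed noise. It also holds for binary and uniform inputs when $\log(n/d)=o(d^{1/3})$. The optimum is attained under pure differential privacy, and $(\epsilon,\delta)$-privacy with $\delta\le d/n$ does not improve even the constant. The main new tool extends a private mechanism from well-behaved data sets to all data sets without the usual doubling of the privacy budget.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS} makes it possible to learn from genomic and other personal data, where the number of variables is often large. Honkela, Das, Nieminen, Dikmen and Kaski~\cite{Honkela} proposed to judge a private estimate by its distance from the non-private Bayesian estimate. Building on~\cite{Foulds}, they proved that perturbing the sufficient statistics of bounded data gives distance $O(1/n)$ in linear regression. They also proved that the order $1/n$ is optimal for expectation parameters of exponential families. These results treat the dimension as a constant. We ask for the smallest possible distance when the dimension is large as well.

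\section{Optimal differentially private estimation}

Two data sets of size $n$ are \emph{neighbours} if they differ in one record. A mechanism $\M$ is \emph{$(\epsilon,\delta)$-differentially private} if
\begin{equation}\label{eq:dp}
\Pr\{\M(\D)\in O\}\le e^\epsilon\Pr\{\M(\D')\in O\}+\delta
\end{equation}
for all neighbours $\D,\D'$ and all events $O$. The case $\delta=0$ is called pure, or $\epsilon$-differential, privacy. We require privacy on all data sets and use distributional assumptions only to assess accuracy.

Let $\mu$ be the posterior mean of the regression weights. For inputs and targets bounded by $B_x$ and $B_y$, the bound of~\cite{Honkela} is
\begin{equation}\label{eq:old}
\|\M(\D)-\mu\|_1=O\left(\frac{d^2B_xB_y\|\overline{xx}^{-1}\|_1+d^3B_x^2\|\overline{xx}^{-1}\|_1^2\|\overline{xy}\|_1}{\epsilon n}\right),
\end{equation}
where bars denote sample averages. Unbounded data are first projected inside the bounds, and $\mu$ is then the posterior mean of the projected data.

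Much of the later work concerns the true weights, for which privacy contributes an error of about $d/(\epsilon n)$~\cite{Cai,Liu,Anderson}. At fixed $\epsilon$ this is below the sampling error, so the lower bounds for that problem do not determine the distance to $\mu$. The closest result is due to Chen, Ding, Majid and McKelvie~\cite{Chen}. For isotropic Gaussian inputs, Gaussian noise and an isotropic prior, they give a computationally inefficient $\epsilon$-private estimate within Euclidean distance $\tilde O(d/(\epsilon n))$ of $\mu$. Under $(\epsilon,\delta)$-privacy, Brown et al.~\cite{Brown} efficiently approximate the least squares estimate at the same rate, again up to logarithms.

Two obstacles separate these bounds from an exact answer. A lower bound has to detect the few records whose score is unusually large in the direction of the error. An upper bound has to avoid the factor of two that the exponential mechanism~\cite{MT} pays for its normalising constant, and that general extension theorems~\cite{Borgs} pay as well.

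\section{Results}

We consider isotropic inputs $x$ and independent noise $\xi$. Suppose that the level exceeded by $|\xi|$ with probability $e^{-t}$ is asymptotic to $\sigma t^\alpha$. Put
\begin{equation}\label{eq:T}
L=\log(n/d),\qquad c_\alpha=\sup_{0<s<1}(1-s)^\alpha\sqrt{2s},\qquad T=c_\alpha\sigma L^{\alpha+1/2}.
\end{equation}
For Gaussian inputs, $T$ is to first order the level that a one-dimensional projection of the score $x\xi$ exceeds in $d$ of the $n$ records.

Our main result is that, for fixed $\epsilon$ and $d,\,n/d\to\infty$, the optimal Euclidean distance between a private estimate and the posterior mean of the unprojected data is
\begin{equation}\label{eq:main}
(2+o(1))\,\frac{Td}{\epsilon n}.
\end{equation}
Theorem~\ref{thm:upper} attains every constant above $2$, with probability arbitrarily close to one, by an $\epsilon$-private mechanism. Theorem~\ref{thm:lower} shows that every $(\epsilon,d/n)$-private mechanism attains any given constant below $2$ with probability tending to zero, even if it knows the true weights. Three cases are as follows.

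\begin{center}
\begin{tabular}{ll}
Noise & Optimal distance, up to a factor $1+o(1)$\\ \hline
Bounded, $\operatorname{ess\,sup}|\xi|=1$ & $\sqrt8\;d\,L^{1/2}/(\epsilon n)$\\
Gaussian, variance $1$ & $2\,d\,L/(\epsilon n)$\\
Laplace, scale $1$ & $\sqrt{32/27}\;d\,L^{3/2}/(\epsilon n)$
\end{tabular}
\end{center}

For Gaussian inputs there is no upper limit on $n$, so distance $O(d/(\epsilon n))$ is impossible and the bound of~\cite{Chen} must contain a logarithm. In the well-specified Gaussian model with unit noise variance, the excess Bayes risk of a mechanism equals its mean squared distance from $\mu$. It is therefore at least $(4-o(1))d^2L^2/(\epsilon n)^2$.

Formula \eqref{eq:main} also holds for inputs uniform on $\{-1,1\}^d$ or $[-\sqrt3,\sqrt3]^d$ when $L=o(d^{1/3})$, which includes every $n$ polynomial in $d$. With bounded noise this is the setting of \eqref{eq:old}. If the weights have $\ell_1$-norm of order one, we reduce the $\ell_1$ bound from order $d^3/(\epsilon n)$ to $O(d^{3/2}L^{1/2}/(\epsilon n))$. The optimal Euclidean distance decreases strictly more slowly than $1/n$ throughout this range. Some upper limit on $n$ is necessary here, because \eqref{eq:old} eventually takes over.

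The results are information-theoretic. We do not give a polynomial-time implementation, and \cite{Chen} presents evidence of a computational gap for this problem under pure privacy. As in~\cite{Chen}, the input covariance and the noise distribution are treated as known.

\section{Methods}

\subsection{Linear regression model}

The data are $\D=\{(x_i,y_i)\}_{i=1}^n$ with $y_i=x_i^T\beta+\xi_i$, and $X$ is the matrix with rows $x_i^T$. The analyst uses a Gaussian likelihood with precision $\lambda$ and a Gaussian prior with mean $\beta_0$ and precision matrix $\lambda A$, so that
\[
\mu=(X^TX+A)^{-1}(X^Ty+A\beta_0).
\]
We write $H=nI+A$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $[t]_B$ for the projection of $t$ onto $[-B,B]$. Limits are taken along any sequence with $d\to\infty$ and $n/d\to\infty$, with $\epsilon>0$ fixed. We assume throughout:

\begin{enumerate}
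\item[(A1)] The $x_i$ are i.i.d.\ and symmetric about zero, with $\E x_ix_i^T=I$ and $\E e^{\ip v{x_i}}\le e^{|v|^2/2}$ for all $v$.
\item[(A2)] The $\xi_i$ are i.i.d.\ with a fixed law, independent of the inputs. The function $q(t)=\inf\{r\ge0:\Pr\{|\xi_i|>r\}\le e^{-t}\}$ satisfies $q(t)\sim\sigma t^\alpha$ as $t\to\infty$, where $\sigma>0$ and $\alpha\ge0$.
\item[(A3)] The vector $\beta$ is fixed, or random and independent of the inputs and noise, and $|H^{-1}A(\beta-\beta_0)|=O_P(\sqrt{d/n})$.
\end{enumerate}

The three input distributions named in Results satisfy (A1). For fixed $\lambda$, (A3) holds whenever $\beta$ is drawn from the prior. Indeed, if $a_j$ are the eigenvalues of $A$, the mean square of the quantity in (A3) is $\lambda^{-1}\sum_ja_j/(n+a_j)^2\le d/(4\lambda n)$.

The lower and the upper bound each use one more assumption, respectively:
\begin{enumerate}
\item[(A4)] Either $x_i\sim N(0,I)$, or $x_i$ has i.i.d.\ coordinates with a fixed law and $L=o(d^{1/3})$.
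\item[(A5)] A public radius $R$ satisfies $\Pr\{|\beta|\le R\}\to1$ and $d\log(2+R)=o(n)$.
\end{enumerate}

\subsection{Error measure}

We measure the error by
\[
\err(\M)=|(I+A/n)(\M(\D)-\mu)|.
\]
When $\|A\|=o(n)$, as we assumed in the abstract and in Results, this is the Euclidean distance up to a factor $1+o(1)$. The theorems also cover strong priors. For example, if $A=aI$, the optimal Euclidean distance is \eqref{eq:main} with $n+a$ in place of $n$ in the denominator.

\subsection{Private regression by directional projection}

We spend a small part of the budget on a pilot estimate and then take one Newton step. This step needs a private sum of score vectors $z_i$. Bounding their lengths would lose up to a factor $\sqrt d$, so we bound the projections $\ip u{z_i}$ separately for each direction $u$. A candidate sum is judged by its largest directional discrepancy.

On well-behaved data this discrepancy is a smooth convex function of the candidate. Smoothness makes the normalising constant of the associated exponential mechanism almost insensitive to any one record. An extension theorem then gives privacy on all data sets at an arbitrarily small extra cost. The proofs are in the Supplementary Information.

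\subsection{Relation to earlier techniques}

Directional robust scores and the passage from robustness to privacy appear in~\cite{Liu,Hopkins,Chen}. Our condition on the data is a form of resilience~\cite{SCV}, and our noise approximates that of the Euclidean $K$-norm mechanism~\cite{HT}. The pilot uses a variant of regression depth~\cite{RH}.

Extending a mechanism through a Lipschitz envelope of its log-densities is due to Borgs et al.~\cite{Borgs}, who normalise the envelope and double $\epsilon$. Our contribution is a bound on the mass of the envelope that makes normalisation unnecessary. We combine it with a test in the style of propose-test-release~\cite{DL}.

The lower bound is a tracing argument in the spirit of~\cite{DSSUV,Cai}, applied to counts of tail events instead of correlations. The connection between privacy and extreme influence goes back to~\cite{DL,CH}.

\clearpage
\appendix
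\section*{Supplementary Information}

\section{Theoretical background}

Constants $c,C>0$ and those implicit in $O(\cdot)$ may depend on $\epsilon$, on the accuracy parameter $\eta$ and on the fixed laws in (A2) and (A4), but not on $n$ or $d$. ``With high probability'' means with probability tending to one. We put
\[
B=2q(2L),\qquad\text{so that}\qquad B^2L\asymp T^2\quad\text{and}\quad T\to\infty.
\]

\subsection{Standard inequalities and linearisation}

We use four known facts about inputs satisfying (A1). The standard normal upper tail is denoted by $\bar\Phi$.

\begin{enumerate}
\item[(F1)] Let $X_J$ consist of a fixed set $J$ of rows of $X$. With probability at least $1-2e^{-t}$, every unit $v$ satisfies $\big||X_Jv|-\sqrt{|J|}\big|\le C(\sqrt d+\sqrt t)$ \cite[Thm.~4.6.1]{V}.
\item[(F2)] If the functions $\phi_i$ are $K$-Lipschitz and vanish at zero, symmetrisation and contraction~\cite{LT} give
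\[
\E\sup_{|u|\le1}\Big|\sum_i\big(\phi_i(\ip u{x_i})-\E\phi_i(\ip u{x_i})\big)\Big|\le4K\sqrt{nd}.
\]
\item[(F3)] Let $P_m$ be the empirical measure of $m$ independent draws from $P$. Take a class of sets of VC dimension at most $V\le m$, let $t\ge1$, and put $\nu=(V\log(em/V)+t)/m$. With probability at least $1-e^{-t}$, all sets $S$ in the class satisfy $|P_m(S)-P(S)|\le C(\sqrt{P(S)\nu}+\nu)$ \cite[Sec.~5]{BBL}. Sets defined by a bounded number of inequalities, each a polynomial of bounded degree in a parameter $u\in\R^d$, have $V=O(d)$~\cite{GJ}.
\item[(F4)] If $x$ has i.i.d.\ coordinates with a fixed law, then
\[
\Pr\{\ip ux>t\}=(1+o(1))\bar\Phi(t)
\]
uniformly over unit vectors with $\|u\|_\infty\le Cd^{-1/2}$ and over $0\le t\le t_d$, for any $t_d=o(d^{1/6})$ (Cram\'er's theorem, see~\cite{FGL}).
\end{enumerate}

\begin{lemma}\label{lem:lin}
For any possibly data-dependent $b$ with $|b-\beta|=O_P(\sqrt{d/n})$,
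\[
H(\mu-b)=\sum_ix_i(y_i-x_i^Tb)+A(\beta_0-b)+O_P(d).
\]
\end{lemma}

\begin{proof}
Put $N=X^TX-nI$. The remainder is exactly $-N(\mu-b)$, and $\|N\|=O_P(\sqrt{nd})$ by (F1). Moreover
\[
\mu-\beta=(I+H^{-1}N)^{-1}H^{-1}\Big(\sum_ix_i\xi_i+A(\beta_0-\beta)\Big).
\]
Here $\|H^{-1}N\|=o_P(1)$ and $\E|\sum_ix_i\xi_i|^2=nd\,\E\xi_1^2$. Together with (A3) this gives $|\mu-\beta|=O_P(\sqrt{d/n})$, and the claim follows.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Assume (A1)--(A4). Let $\M$ be $(\epsilon,\delta)$-differentially private with $\delta\le d/n$. It may depend on $\beta$ and on the data distribution. Then for every constant $c_0<2$,
\[
\Pr\Big\{\err(\M)\le c_0\,\frac{Td}{\epsilon n}\Big\}\to0.
\]
\end{theorem}

\begin{proof}
Define
\[
\Delta=H(\M(\D)-\beta)-A(\beta_0-\beta)-\sum_ix_i\xi_i.
\]
By Lemma~\ref{lem:lin}, $|\Delta|=n\,\err(\M)+o_P(Td)$. Fix $\eta\in(0,1/10)$ and put $\rho=(1-6\eta)2Td/\epsilon$. Since $\eta$ is arbitrary, it suffices to show that $\Pr\{|\Delta|\le(1-\eta)\rho\}\to0$.

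\emph{(i) Choice of levels.} Choose $s\in(0,1)$ with $(1-s)^\alpha\sqrt{2s}\ge(1-\eta)c_\alpha$, and set
\[
\xi_0=q((1-s)L),\quad g=(1-\eta)\sqrt{2sL},\quad h=\frac{(1+\eta)\epsilon}{g},\quad p=\bar\Phi(g).
\]
We have $\xi_0g\ge(1-o(1))(1-\eta)^2T$ and $(1-\eta)^4/(1-6\eta)\ge1+2\eta$. Hence
\begin{equation}\label{eq:h}
(1-\eta)^2\,\frac{2\xi_0d}{\rho}\ge(1-o(1))\frac{1+2\eta}{1+\eta}\,h.
\end{equation}

Let $\mathcal I=\{i:\xi_0\le|\xi_i|\le B\}$ and $m=|\mathcal I|$. Each index belongs to $\mathcal I$ with probability at least $e^{-(1-s)L}-e^{-2L}$. Thus $m\ge de^{sL}/2$ with high probability. We condition on $\beta$ and on a noise vector with this property; all bounds below are uniform in both. Since $\log(1/p)\sim(1-\eta)^2sL$,
\begin{equation}\label{eq:mp}
dL=o(mp),\qquad e^{-L}=o(p).
\end{equation}

\emph{(ii) Test directions.} Put $z_*=B\sqrt{4g^2+2d}$, which is $o(\rho)$. We construct a map $u(\cdot)$ from $\R^d$ to a set $U$ of unit vectors, and a class of sets $(S_u)_{u\in U}$ of VC dimension $O(d)$, with the following properties for large $n$.
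\begin{enumerate}
\item[(a)] Uniformly over $u\in U$,
\[
\Pr\{x\in S_u\}=(1+o(1))p,\quad \Pr\{\ip ux>g+h\}\le(e^{-(1+\eta)\epsilon}+o(1))p.
\]
\item[(b)] If $|\Delta|\le\rho$, $x\in S_{u(\Delta)}$ and $\xi\in[\xi_0,B]$, then $\xi|x|\le z_*$, and $\Delta'=\Delta+2\xi x$ satisfies $\ip{u(\Delta')}x>g+h$.
\end{enumerate}

For Gaussian inputs take $u(\Delta)=\Delta/|\Delta|$, with $u(0)$ any unit vector, and
\[
S_u=\{x:\ g<\ip ux\le2g,\ \ (1-\eta)d\le|x|^2-\ip ux^2\le2d\}.
\]
Property (a) follows from the independence of orthogonal components and from $\bar\Phi(g+h)\le e^{-gh}\bar\Phi(g)$.

For (b), the bound on $\xi|x|$ is immediate. Write $\Delta=ru$ and $x=tu+x_\perp$ with $x_\perp\perp u$. The derivative of $\ip{\Delta'}x/|\Delta'|$ with respect to $r$ is $-2\xi r|x_\perp|^2/|\Delta'|^3\le0$, so we may take $r=\rho$. With $a=\rho+2\xi t$ we have $\Delta'=au+2\xi x_\perp$ and
\[
\frac{\ip{\Delta'}x}{|\Delta'|}-t=\frac{2\xi|x_\perp|^2}{|\Delta'|}\Big(1-\frac{2\xi t}{|\Delta'|+a}\Big)\ge(1-o(1))(1-\eta)\frac{2\xi_0d}{\rho}.
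\]
By \eqref{eq:h} this exceeds $h$.

For i.i.d.\ coordinates we flatten the direction so that (F4) applies. Choose $K\ge1$ such that each coordinate satisfies $\E\min(x_j^2,K)\ge1-\eta/4$. Put $\omega=\eta/(4K)$ and $b_*=\rho/\sqrt{\omega d}$. Define
\[
v(\Delta)_j=\begin{cases}\rho/\sqrt d,&j\le\omega d,\\ [\Delta_j]_{2b_*},&j>\omega d,\end{cases}
\qquad u(\Delta)=\frac{v(\Delta)}{|v(\Delta)|},
\]
and let $U$ be the range of $u(\cdot)$. We always have $|v(\Delta)|^2\ge\omega\rho^2/2$, so $\|u(\Delta)\|_\infty=O(d^{-1/2})$. Let $S_u$ be the intersection of $\{x:\ip ux>g\}$ with the fixed set
\[
\Big\{x:\ |x|^2\le2d,\ \ \sum_j\min(x_j^2,K)\ge(1-\eta/2)d\Big\}.
\]
By Bernstein's inequality the complement of this fixed set has probability at most $2e^{-cd}=o(p)$. Since $g+h=o(d^{1/6})$, (F4) gives (a).

For (b), the bound on $\xi|x|$ is again immediate. Write $v=v(\Delta)$ and $v'=v(\Delta')$. Every term $(v_j'-v_j)x_j$ is non-negative. All but at most $2\omega d$ indices satisfy both $j>\omega d$ and $|\Delta_j|\le b_*$. For these indices the term is at least $2\xi\min(x_j^2,K)$, because $2B\sqrt K\le b_*$ for large $n$. Therefore $\ip{v'-v}x\ge2\xi_0(1-\eta)d$.

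Also $|v|\le\sqrt{1+\omega}\,\rho$ and $|v'-v|\le2B\sqrt{2d}$, so that $|v'|/|v|=1+O((Ld)^{-1/2})$. It follows that
\[
\frac{\ip{v'}x}{|v'|}\ge g-O(d^{-1/2})+(1-o(1))(1-\eta)^2\frac{2\xi_0d}{\rho}.
\]
This exceeds $g+h$ by \eqref{eq:h}, because $d^{-1/2}=o(h)$.

\emph{(iii) Privacy.} For $i\in\mathcal I$ put $\tilde x_i=\operatorname{sign}(\xi_i)x_i$. These vectors are i.i.d.\ with the law of $x_i$. Let $\D^{(i)}$ be obtained by replacing record $i$ with $(-x_i,-x_i^T\beta+\xi_i)$. It is a neighbour of $\D$ and has the same conditional distribution. If the output is held fixed, this replacement changes $\Delta$ to $\Delta+2|\xi_i|\tilde x_i$ and $\tilde x_i$ to $-\tilde x_i$. Thus (b) and \eqref{eq:dp} give, for every $r\le\rho$,
\begin{multline}\label{eq:flip}
\Pr\{|\Delta|\le r,\ \tilde x_i\in S_{u(\Delta)}\}\\
\le e^\epsilon\Pr\{|\Delta|\le r+2z_*,\ -\ip{u(\Delta)}{\tilde x_i}>g+h\}+\delta.
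\end{multline}

\emph{(iv) Counting.} Apply (F3) with $t=dL$. Since $m\le n$, \eqref{eq:mp} gives $\nu=o(p)$. By (a), outside an event of probability $2e^{-dL}$, all $u\in U$ satisfy
\begin{align*}
\#\{i\in\mathcal I:\tilde x_i\in S_u\}&\ge(1-o(1))mp,\\
\#\{i\in\mathcal I:-\ip u{\tilde x_i}>g+h\}&\le(e^{-(1+\eta)\epsilon}+o(1))mp.
\end{align*}
Sum \eqref{eq:flip} over $i\in\mathcal I$ and divide by $mp$. The exceptional event and $\delta$ contribute $O((e^{-dL}+\delta)/p)=o(1)$. Hence $G(r)=\Pr\{|\Delta|\le r\}$ satisfies
\[
G(r)\le e^{-\eta\epsilon}G(r+2z_*)+o(1)\qquad\text{uniformly over }r\le\rho.
\]
As $z_*=o(\rho)$, we may start at $r=(1-\eta)\rho$ and iterate any fixed number $k$ of times. Thus $\limsup G((1-\eta)\rho)\le e^{-k\eta\epsilon}$ for every $k$.
\end{proof}

\subsection{Extension without doubling the privacy budget}

Let $\mathcal Z$ be a set of records. We write $+$ for the union of multisets and $d_H$ for Hamming distance on $\mathcal Z^n$.

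\begin{definition}
A non-negative function $W$ on finite multisets of $\mathcal Z$ is a \emph{load} if
$W(\mathcal C)\le W(\mathcal C+\mathcal C')\le W(\mathcal C)+W(\mathcal C')$ for all $\mathcal C,\mathcal C'$.
\end{definition}

If adding a record changes a log-density by at most $a$, replacing a record changes it by at most $2a$. The next theorem keeps almost this value on all data sets, where the general extension of~\cite{Borgs} gives $4a$.

\begin{theorem}\label{thm:ext}
Let $W$ be a load, let $w,a,\epsilon'>0$, and let $\ell\ge1$ be an integer. Suppose that $\mathcal G=\{\D\in\mathcal Z^n:W(\D)\le w\}$ is non-empty. Suppose also that every multiset with $W(\mathcal C)\le\ell w$ is assigned a probability density $f_{\mathcal C}$, and that
\[
e^{-a}f_{\mathcal C}\le f_{\mathcal C+z}\le e^af_{\mathcal C}\qquad\text{whenever }W(\mathcal C+z)\le\ell w.
\]
Then there is a $((2+1/\ell)a+\epsilon')$-differentially private mechanism on $\mathcal Z^n$ which, on $\D\in\mathcal G$, returns a draw from $f_\D$ with probability
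\[
\pi(\D)=\frac1{1+e^{-\epsilon'(s(\D)-1)}},\qquad s(\D)=d_H(\D,\mathcal Z^n\setminus\mathcal G),
\]
and a failure symbol $\bot$ otherwise.
\end{theorem}

\begin{proof}
Put $\epsilon_1=(2+1/\ell)a$. For every $\D\in\mathcal Z^n$ define\footnote{Measurability of this envelope is understood. In our application $\mathcal G$ is compact and the function under the supremum is jointly upper semicontinuous, so the envelope is Borel.}
\[
\bar f_\D=\sup_{\D'\in\mathcal G}e^{-\epsilon_1d_H(\D,\D')}f_{\D'}.
\]
It changes by at most a factor $e^{\epsilon_1}$ between neighbours.

\emph{(i) The envelope has mass at most one.} Fix $\D$ and put $j=d_H(\D,\mathcal G)$. For $\D'\in\mathcal G$ let $I(\D')$ be the set of indices on which $\D'$ agrees with $\D$. Start with $J=I(\D_0)$ for a nearest $\D_0\in\mathcal G$, so that $J$ omits $j$ indices. While some $\D'\in\mathcal G$ has $|I(\D')\setminus J|>j/\ell$, add $I(\D')$ to $J$. This happens at most $\ell-1$ times.

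Let $\mathcal C$ consist of the records of $\D$ indexed by the final $J$. It is contained in the union of at most $\ell$ members of $\mathcal G$, so $W(\mathcal C)\le\ell w$.

Take any $\D'\in\mathcal G$ and put $k=d_H(\D,\D')\ge j$. Delete from $\D'$ the records indexed outside $I(\D')\cap J$. There are at most $k+j/\ell$ of them. Then add the records of $\D$ indexed by $J\setminus I(\D')$, of which there are at most $k$. The result is $\mathcal C$. Every intermediate multiset is contained in $\D'$ or in $\mathcal C$ and so has load at most $\ell w$. Hence $f_{\D'}\le e^{\epsilon_1k}f_{\mathcal C}$.

Taking the supremum gives $\bar f_\D\le f_{\mathcal C}$, and so $\int\bar f_\D\le1$. If $\D\in\mathcal G$, then $\mathcal C=\D$ and $\bar f_\D=f_\D$.

\emph{(ii) The mechanism.} Use the sub-probability density $\pi(\D)\bar f_\D$ and give the remaining mass to $\bot$. Between neighbours, both $\pi$ and $1-\pi$ change by at most a factor $e^{\epsilon'}$. The density therefore changes by at most $e^{\epsilon_2}$, where $\epsilon_2=\epsilon_1+\epsilon'$.

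It remains to compare the probabilities $1-p$ and $1-p'$ of $\bot$ for two neighbours. If both lie in $\mathcal G$, these are the two values of $1-\pi$. Otherwise both have $s\le1$, so $p,p'\le1/2$. Then
\[
1-p\le1-e^{-\epsilon_2}p'\le e^{\epsilon_2}(1-p'),
\]
where the last inequality is equivalent to $p'\le e^{\epsilon_2}/(1+e^{\epsilon_2})$.
\end{proof}

\subsection{Example: sums of vectors}

\begin{definition}
The \emph{tail load} at level $\tau>0$ of a multiset $\mathcal C$ of vectors in $\R^d$ is
\[
W_\tau(\mathcal C)=\sup_{|u|,|v|\le1}\ \sum_{z\in\mathcal C}\ip vz^2\,\mathbf 1\{|\ip uz|>\tau\}.
\]
\end{definition}

This is a load, and it vanishes if all vectors have length at most $\tau$. In that case the Euclidean $K$-norm mechanism has mean error $2\tau d/\epsilon$. We now obtain the same error for vectors whose lengths can be of order $\tau\sqrt d$. No distributional assumption is involved.

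\begin{theorem}\label{thm:sum}
For all $\epsilon>0$ and $\eta\in(0,1)$ there are $\zeta>0$ and $d_0$ with the following property. For all $n$, $d\ge d_0$ and $\tau>0$ there is an $\epsilon$-differentially private mechanism $\mathrm{Sum}_{\epsilon,\eta,\tau}$ on $(\R^d)^n$ such that, whenever $W_\tau(z_1,\dots,z_n)\le\zeta\tau^2d$, with probability at least $1-\eta$ it returns a vector $\hat S$ with
\[
\Big|\hat S-\sum_iz_i\Big|\le(2+\eta)\frac{\tau d}{\epsilon}.
\]
\end{theorem}

\begin{proof}
Put $\chi=\eta/4-\log(1+\eta/4)>0$. Choose an integer $\ell>6$ such that $\gamma=1/\ell$ satisfies
\[
\gamma\epsilon\le\chi/2,\qquad \frac{2(1+\eta/4)}{1-6\gamma}\le2+\eta.
\]
Below we take $\zeta$ small in terms of $\gamma,\epsilon,\eta$, and then $d_0\ge1/\zeta$ large. Set
\[
\kappa=\frac{(1-6\gamma)\epsilon}{2\tau},\qquad \rho_0=\gamma\tau d,\qquad w=\frac{\gamma^3\tau^2d}2,\qquad\mathcal Z=\{z:|z|^2\le\zeta\tau^2d\}.
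\]
The mechanism first replaces each vector outside $\mathcal Z$ by zero, which maps neighbours to neighbours or to equal data sets. An input with $W_\tau\le\zeta\tau^2d$ is unchanged, because each of its vectors has $|z|\le\tau$ or $|z|^2\le W_\tau$.

\emph{(i) The densities.} Let $\psi$ be the odd function whose derivative is $1$ on $[0,\tau]$, decreases linearly to $0$ on $[\tau,(1+\gamma)\tau]$, and is $0$ thereafter. Then
\[
|\psi(t)|\le\min(|t|,(1+\gamma)\tau),\qquad|\psi''(t)|\le\frac{\mathbf 1\{|t|>\tau\}}{\gamma\tau}\quad\text{a.e.}
\]
For a multiset $\mathcal C$ of $\mathcal Z$ with $W_\tau(\mathcal C)\le\ell w$, define
\[
F_{\mathcal C}(b)=\max_{|u|\le1}\Big\{\ip ub-\sum_{z\in\mathcal C}\psi(\ip uz)-\frac{\rho_0}2|u|^2\Big\},\qquad f_{\mathcal C}=\frac{e^{-\kappa F_{\mathcal C}}}{Z_{\mathcal C}}.
\]
The normalising constant $Z_{\mathcal C}$ is finite because $F_{\mathcal C}(b)-|b|$ is bounded.

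Along any unit-speed segment in the ball, the second derivative of the sum has absolute value at most $\ell w/(\gamma\tau)=\rho_0/2$. The expression in braces is thus $\rho_0/2$-strongly concave. Consequently its maximiser $u_{\mathcal C}(b)$ is unique, equals $\nabla F_{\mathcal C}(b)$, and is $2/\rho_0$-Lipschitz in $b$.

\emph{(ii) The normalising constant is insensitive.} Let $\E_{\mathcal C}$ denote expectation under $f_{\mathcal C}$. For $z\in\mathcal Z$, integration by parts in the direction $z$ gives
\[
\kappa^2\,\E_{\mathcal C}\ip{u_{\mathcal C}}z^2=\kappa\,\E_{\mathcal C}\,\partial_z\ip{u_{\mathcal C}}z\le\frac{2\kappa|z|^2}{\rho_0}\le\frac{\epsilon\zeta}{\gamma}.
\]
This is justified because $u_{\mathcal C}$ is bounded and Lipschitz and $f_{\mathcal C}$ decays exponentially.

Suppose $W_\tau(\mathcal C+z)\le\ell w$. Using $u_{\mathcal C}$ as a candidate in the maximum gives $F_{\mathcal C+z}\ge F_{\mathcal C}-\psi(\ip{u_{\mathcal C}}z)$. As $\kappa|\psi|\le\epsilon$, for small $\zeta$ we obtain
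\[
\frac{Z_{\mathcal C+z}}{Z_{\mathcal C}}\le\E_{\mathcal C}\,e^{\kappa\psi(\ip{u_{\mathcal C}}z)}\le1+e^\epsilon\kappa\,\E_{\mathcal C}|\ip{u_{\mathcal C}}z|\le1+e^\epsilon\sqrt{\epsilon\zeta/\gamma}\le e^{\gamma\epsilon}.
\]
The reciprocal obeys the same bound, by $F_{\mathcal C}\ge F_{\mathcal C+z}+\psi(\ip{u_{\mathcal C+z}}z)$ and the same calculation under $f_{\mathcal C+z}$.

\emph{(iii) Privacy.} Since $|F_{\mathcal C+z}-F_{\mathcal C}|\le(1+\gamma)\tau$,
\[
\Big|\log\frac{f_{\mathcal C+z}}{f_{\mathcal C}}\Big|\le\kappa(1+\gamma)\tau+\gamma\epsilon\le\frac{(1-3\gamma)\epsilon}2=:a.
\]
We apply Theorem~\ref{thm:ext} with $\epsilon'=\gamma\epsilon$. The resulting privacy parameter is $(2+\gamma)a+\gamma\epsilon\le\epsilon$.

\emph{(iv) Accuracy.} Let $W_\tau(\D)\le\zeta\tau^2d$. Replacing one record by an element of $\mathcal Z$ raises the load by at most $\zeta\tau^2d$. Hence $s(\D)\ge\gamma^3/(2\zeta)-1$. For small $\zeta$ this gives $\D\in\mathcal G$ and $\pi(\D)\ge1-\eta/2$.

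Put $S=\sum_iz_i$. From $|\psi(t)-t|\le t^2\mathbf 1\{|t|>\tau\}/\tau$ we get, for $|u|\le1$,
\[
\Big|\sum_i\psi(\ip u{z_i})-\ip uS\Big|\le\zeta\tau d\le\rho_0/2.
\]
Therefore $|b-S|-\rho_0\le F_\D(b)\le|b-S|+\rho_0/2$. It follows that $f_\D$ is at most $e^{3\kappa\rho_0/2}\le e^{\gamma\epsilon d}$ times the probability density proportional to $e^{-\kappa|b-S|}$. Under the latter, $\kappa|b-S|\sim\mathrm{Gamma}(d,1)$. The Chernoff bound yields
\[
\Pr_{b\sim f_\D}\{\kappa|b-S|>(1+\eta/4)d\}\le e^{\gamma\epsilon d-\chi d}\le e^{-\chi d/2}\le\eta/2
\]
for $d\ge d_0$. Finally, $(1+\eta/4)d/\kappa\le(2+\eta)\tau d/\epsilon$ by the choice of $\gamma$.
\end{proof}

\section{Differentially private linear regression}

\subsection{The detailed mechanism}

Fix $\eta\in(0,1/20]$ and a constant $K$ with $\Pr\{|\xi_i|\le K-1\}\ge1/2$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Draw $\hat b$ from the density on $\{|b|\le R+1\}$ proportional to $e^{-\eta\epsilon Q(b)/(4K)}$, where
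\[
Q(b)=\max_{|u|=1}\sum_i[\ip u{x_i}]_1\,[y_i-x_i^Tb]_K.
\]
\item Put $z_i=x_i[y_i-x_i^T\hat b]_B$ and $\tau=(1+3\eta)T$.
\item Compute $\hat S=\mathrm{Sum}_{(1-\eta)\epsilon,\eta,\tau}(z_1,\dots,z_n)$, replacing $\bot$ by zero.
\item Return $\M(\D)=\hat b+H^{-1}\big(\hat S+A(\beta_0-\hat b)\big)$.
\end{enumerate}

\begin{lemma}
Algorithm 1 is $\epsilon$-differentially private.
\end{lemma}

\begin{proof}
Replacing a record changes $Q$ by at most $2K$, so Step 1 is an $\eta\epsilon$-private exponential mechanism~\cite{MT}. Given $\hat b$, each $z_i$ depends only on record $i$. Step 3 is therefore $(1-\eta)\epsilon$-private by Theorem~\ref{thm:sum}. The claim follows by composition and post-processing.
\end{proof}

\subsection{Consistency of the pilot and control of the tails}

\begin{lemma}\label{lem:pilot}
Under (A1), (A2) and (A5), $|\hat b-\beta|=O_P(\sqrt{d/n})$.
\end{lemma}

\begin{proof}
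Put $r=\sqrt{d/n}$. By symmetry $\E[\ip u{x_i}]_1=0$, so (F2), applied conditionally on the noise, gives $Q(\beta)=O_P(nr)$.

For unit $u$, the variable $\ip u{x_i}$ has second moment one and bounded fourth moment. The Paley--Zygmund inequality gives $\E[\ip u{x_i}]_1^2\ge c$. By (F1) and (F2), with high probability $\|X\|\le2\sqrt n$ and
\[
\inf_{|u|=1}\ \sum_{i:|\xi_i|\le K-1}[\ip u{x_i}]_1^2\ge cn.
\]
On this event, every $\theta$ satisfies
\begin{equation}\label{eq:Q}
cn\min(|\theta|,1)-Q(\beta)\le Q(\beta+\theta)\le Q(\beta)+2n|\theta|.
\end{equation}
The upper bound follows from $\sum_i|x_i^T\theta|\le2n|\theta|$. For the lower bound take $u=-\theta/|\theta|$ and $t_i=\ip u{x_i}$. The product $[t_i]_1([\xi_i+|\theta|t_i]_K-[\xi_i]_K)$ is non-negative, and it is at least $\min(|\theta|,1)[t_i]_1^2$ when $|\xi_i|\le K-1$. Also $\sum_i[t_i]_1[\xi_i]_K\ge-Q(\beta)$.

Suppose now that $Q(\beta)\le K_1nr$ and $|\beta|\le R$. The ball of radius $r$ about $\beta$ lies in the support of $\hat b$. Comparing with this ball and using \eqref{eq:Q}, we find for a large constant $K_2=K_2(K_1)$ that
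\[
\Pr\{|\hat b-\beta|>K_2r\mid\D\}\le r^{-d}e^{-nr}+\Big(\frac{R+1}r\Big)^de^{-cn}.
\]
The two terms correspond to $|\hat b-\beta|\le1$ and $|\hat b-\beta|>1$. Both tend to zero, because $d\log(1/r)=dL/2$, $nr=de^{L/2}$, and (A5) holds.
\end{proof}

\begin{lemma}\label{lem:tail}
Under (A1), (A2) and (A5), the vectors of Step 2 satisfy
\[
W_\tau(z_1,\dots,z_n)=O_P(\tau^2d/L),\qquad\Big|\sum_iz_i-\sum_ix_i(y_i-x_i^T\hat b)\Big|=O_P(d).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pilot} it suffices to prove both bounds uniformly over $\hat b=\beta+\theta$ with $|\theta|\le K_2e^{-L/2}$, for each fixed $K_2$.

\emph{(i) Submatrices.} For large $L$ we have $\binom nk\le e^{2d+2kL}$ for all $k$. Indeed, $\log(en/k)\le2L$ for $k\ge d/L$, and $k\log(en/k)$ is increasing on $(0,n]$. We apply (F1) with $t=3d+3|J|L$ and take a union bound. With high probability,
\begin{equation}\label{eq:sub}
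\|X_J\|^2\le C_1(d+|J|L)\qquad\text{for all }J\subseteq\{1,\dots,n\}.
\end{equation}

\emph{(ii) A fixed direction.} There is $c_1>0$ such that, for large $L$ and all $|u|\le1$,
\begin{equation}\label{eq:one}
\Pr\{|\xi_i\ip u{x_i}|>(1+\eta)T\}\le e^{-(1+c_1)L}.
\end{equation}
To see this, let $E_1,E_2$ be independent standard exponential variables. Then $|\xi_i|$ has the law of $q(E_1)$. By (A1), $|\ip u{x_i}|$ is stochastically dominated by $\sqrt{2(E_2+\log2)}$. By (A2) and the monotonicity of $q$, we have $q(t)\le\sigma t^\alpha+o(L^\alpha)$ uniformly over $0<t\le2L$. On the event $E_1+E_2\le(1+2c_1)L$ the product is therefore at most
\[
\sigma E_1^\alpha\sqrt{2E_2}+o(T)\le(1+2c_1)^{\alpha+1/2}T+o(T).
\]
This is below $(1+\eta)T$ for small $c_1$. The complementary event has probability $O(Le^{-(1+2c_1)L})$, which proves \eqref{eq:one}.

\emph{(iii) All directions.} Since $B^2L\asymp T^2$, we can fix $\nu\in(0,1)$ with $C_1\nu^2B^2L\le\eta^2T^2/2$. Take a $\nu$-net of the unit ball with at most $(3/\nu)^d$ points. Given $|u|\le1$, let $u_0$ be a net point within distance $\nu$. Then
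\[
|\ip u{z_i}|\le|\xi_i\ip{u_0}{x_i}|+B|\ip{u-u_0}{x_i}|+|\ip{u_0}{x_i}\ip\theta{x_i}|.
\]
Let $J_1,J_2,J_3$ be the sets of indices at which the three terms exceed $(1+\eta)T$, $\eta T$ and $\eta T$, respectively. Their union contains $J(u)=\{i:|\ip u{z_i}|>\tau\}$.

For a constant $K_3\ge1$ and $k=\lceil K_3d/L\rceil$, \eqref{eq:one} gives
\[
\Pr\{|J_1|\ge k\}\le\Big(\frac{e\,d\,e^{-c_1L}}k\Big)^k\le e^{-c_1kL/2}\le e^{-c_1K_3d/2}.
\]
For large $K_3$, with high probability $|J_1|\le K_3d/L$ at every net point. By \eqref{eq:sub} and the Cauchy--Schwarz inequality,
\[
|J_2|\,\eta^2T^2\le C_1\nu^2B^2(d+|J_2|L),\qquad|J_3|\,\eta T\le C_1|\theta|(d+|J_3|L).
\]
The choice of $\nu$ gives $|J_2|\le d/L$. As $|\theta|L\to0$, also $|J_3|\le d/L$. Thus $|J(u)|=O(d/L)$ for every $u$, and \eqref{eq:sub} yields
\[
W_\tau\le B^2\sup_{|u|\le1}\|X_{J(u)}\|^2=O(B^2d)=O(\tau^2d/L).
\]

\emph{(iv) Projection of the residuals.} Put $r_i=\xi_i-x_i^T\theta$ and $v_i=r_i-[r_i]_B$. The vector $v$ is supported on $J_4\cup J_5$, where
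\[
J_4=\{i:|\xi_i|>B/2\},\qquad J_5=\{i:|x_i^T\theta|>B/2\}.
\]
Since $\E|J_4|\le ne^{-2L}=de^{-L}$, we have $|J_4|\le d/L$ with high probability. By \eqref{eq:sub}, $|J_5|B^2/4\le C_1|\theta|^2(d+|J_5|L)$, so $|J_5|\le d/L$ as well. Hence $\|X_{J_4\cup J_5}\|=O(\sqrt d)$.

Next, $|v_i|\le|\xi_i|\mathbf 1\{|\xi_i|>B\}+|x_i^T\theta|$. Here $|X\theta|\le\|X\||\theta|=O_P(\sqrt d)$, and
\[
\E\sum_i\xi_i^2\mathbf 1\{|\xi_i|>B\}\le n(\E\xi_1^4)^{1/2}e^{-L}=O(d).
\]
So $|v|=O_P(\sqrt d)$ and $|X^Tv|=O_P(d)$, which is the second claim.
\end{proof}

\subsection{Convergence rate}

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3) and (A5). For every $\eta\in(0,1/20]$, the $\epsilon$-differentially private Algorithm 1 satisfies
\[
\liminf\ \Pr\Big\{\err(\M)\le(2+10\eta)\frac{Td}{\epsilon n}\Big\}\ge1-\eta.
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:lin}, \ref{lem:pilot} and \ref{lem:tail} give
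\[
H(\M(\D)-\mu)=\hat S-\sum_iz_i+O_P(d).
\]
Since $L\to\infty$, Lemma~\ref{lem:tail} also shows that the hypothesis of Theorem~\ref{thm:sum} holds with high probability. Hence, with probability at least $1-\eta-o(1)$,
\[
\Big|\hat S-\sum_iz_i\Big|\le\frac{(2+\eta)(1+3\eta)}{1-\eta}\,\frac{Td}\epsilon.
\]
The first factor is strictly less than $2+10\eta$ for $\eta\le1/20$. The remainder $O_P(d)$ is $o_P(Td)$ because $T\to\infty$.
\end{proof}

Under (A1)--(A5), Theorems~\ref{thm:lower} and~\ref{thm:upper} together establish \eqref{eq:main}.

\end{document}
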